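\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Xv}{{\bf X}}
\newcommand{\Yv}{{\bf Y}}
\newcommand{\Wv}{{\bf W}}
\newcommand{\Mv}{{\bf M}}
\newcommand{\Dv}{{\bf D}}
\newcommand{\Rv}{{\bf R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Rg}{\mathcal{R}_{\mathrm g}}
\newcommand{\Rh}{\mathcal{R}_{\mathrm h}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{On the Secure Composite Coding Bound for\\ Index Coding: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider index coding with an eavesdropper who holds some of the messages and must learn nothing about any one of the others. We give a short, self-contained proof of the secure composite coding inner bound of Liu, Vellambi, Kim, and Sadeghi. Decoding follows from a count of the kernel vectors of a random block matrix, and security follows from the same count for a transposed matrix. The resulting codes are linear, have zero error and zero leakage, and exist even when the rate constraints hold with equality. Consequently, the secret key of vanishing rate in the original scheme can be removed. Keys of positive rate are also covered, provided that their rates are added over the decoding configurations; the bound is false without this proviso. We also give short proofs of the polymatroidal outer bound, for keyless codes whose rates converge to the given tuple, and of the equivalence of its non-secure version with the Shannon-type bound.
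\end{abstract}

\section{Introduction}

In index coding \cite{BK}, a server delivers $n$ messages to $n$ receivers with one broadcast, exploiting the messages that each receiver already holds. In the secure version considered here, an eavesdropper with its own side information also hears the broadcast, and each message it lacks must remain individually secret. Liu, Vellambi, Kim, and Sadeghi \cite{LVKS} gave a polymatroidal outer bound and a composite coding inner bound for this problem. They found numerically that the two meet for all securely feasible problems with $n\le4$, if a secret key of vanishing rate is allowed. Our main subject is their inner bound, in all three of its forms \cite[Thm.~2, Prop.~2, Thm.~3]{LVKS}.

Secure index coding goes back to Dau, Skachek, and Chee \cite{DSC}, who described the security of linear codes algebraically. Composite coding was introduced in \cite{ABKSW} and extended in \cite{LSAK}. The proof of its secure version in \cite{LVKS}, the only one we know, has three ingredients: the error analysis of \cite{LSAK}, the theorem on output statistics of random binning \cite{YAG} with exponential convergence, and a continuity estimate for entropy \cite[Lemma~2.7]{CK}. The closest later work we know is \cite{LSAS}, where a linear code based on the more restricted fractional local partial clique covering scheme is made secure against the receivers themselves. In \cite{MGA}, it was shown that a linear code with small error and small leakage has neither. Our tools are classical. Random linear binning appears in \cite{Cs}, and random coefficients from a large field appear in \cite{Ho}. Our one lemma is a block form of the connection between Hall's condition and the rank of a generic matrix \cite{Ed}, proved by the union bound familiar from Slepian--Wolf coding.

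In this paper, we replace all three ingredients by that lemma. The point is that each of the three families of inequalities in the inner bound is Hall's condition for a submatrix of the encoder. Section~\ref{sec:model} fixes the model. Section~\ref{sec:outer} states the outer bound, which we derive from one identity without the zero-error and zero-leakage assumptions made in the proof in \cite{LVKS}. Section~\ref{sec:inner} presents the inner bound and removes the vanishing key. Section~\ref{sec:equiv} obtains the remaining result, \cite[Thm.~6]{LVKS}, from polymatroid duality. The three proofs are independent and are given in the appendices. Two statements of \cite{LVKS} fail if read literally, and Examples~\ref{ex:rate} and~\ref{ex:key} explain the readings we adopt.

\section{System Model}\label{sec:model}

Let $[n]=\{1,\dots,n\}$ and $J^c=[n]\setminus J$. The messages $\Xv_i\in\{0,1\}^{t_i}$, $i\in[n]$, are independent and uniform. Receiver $i$ wants $\Xv_i$ and knows $\Xv_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$. We put $B_i=(A_i\cup\{i\})^c$. The eavesdropper knows $\Xv_{A_e}$, where $A_e\subset[n]$. The problem is written $(i|A_i)$, $i\in[n]$, $(e|A_e)$. When a key is mentioned, the server and the receivers also share a uniform $\Mv\in\{0,1\}^m$, independent of the messages. Otherwise $m=0$. A code consists of:
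\begin{itemize}
\item an encoder that maps $(\Xv_{[n]},\Mv)$ to $\Yv\in\{0,1\}^r$, $r\ge1$;
\item for each $i$, a decoder that maps $(\Yv,\Xv_{A_i},\Mv)$ to $\hat\Xv_i$.
\end{itemize}
Its error probability and leakage are
\begin{align*}
\epsilon&=\mathsf P\{\hat\Xv_i\ne\Xv_i\text{ for some }i\},\\
\delta&=\max_{i\in A_e^c}I(\Xv_i;\Yv|\Xv_{A_e}).
\end{align*}
A nonnegative tuple $\Rv=(R_1,\dots,R_n)$ is \emph{securely achievable} if some sequence of codes has $\epsilon\to0$, $\delta\to0$, and $t_i/r\to R_i$ for all $i$. The key rate is $\zeta$ if $m/r\to\zeta$.

In \cite{LVKS} the rate requirement is written one-sidedly, as $R_i\le t_i/r$. We treat that convention as well, for both bounds.

For a set function $f$ and $i\notin J$, let
\[
\partial_if(J)=f(J\cup\{i\})-f(J).
\]
We call $f$ a \emph{polymatroid} if $f(\emptyset)=0$ and every $\partial_if(J)$ is nonnegative and nonincreasing in $J$. These two conditions are monotonicity and submodularity.

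\section{Polymatroidal Outer Bound}\label{sec:outer}

In this notation, \cite[Thm.~1]{LVKS} reads as follows.

\begin{theorem}[Secure Outer Bound]\label{thm:outer}
If $\Rv$ is securely achievable without a key, then there is a polymatroid $g:2^{[n]}\to[0,1]$ with
\begin{align}
&R_i=\partial_ig(B_i)=g(\{i\}),&&i\in[n],\label{eq:o1}\\
&\partial_ig(A_e^c\setminus\{i\})=0,&&i\in A_e^c.\label{eq:o2}
\end{align}
Under the one-sided convention, the same holds for some tuple $\Rv'\ge\Rv$ in place of $\Rv$.
\end{theorem}

Appendix~\ref{app:outer} contains the proof, which uses the same set function as \cite{LVKS,ABKSW}. The passage to $\Rv'$ cannot be avoided.

\begin{example}\label{ex:rate}
For $(1|-),(2|3),(3|2),(e|1)$, constraints \eqref{eq:o1} and \eqref{eq:o2} give $R_2=g(\{2,3\})=R_3$. The code $\Yv=\Xv_2\oplus\Xv_3$ has rates $(0,1,1)$, so under the one-sided convention it also achieves $(0,1,0)$. The equalities in \cite[Thm.~1]{LVKS} must therefore refer to the actual rates of the codes, as they do in \cite{LSAS}.\done
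\end{example}

\section{Secure Composite Coding Inner Bound}\label{sec:inner}

A \emph{decoding configuration} is a tuple $\Dv=(D_i,i\in[n])$ with $i\in D_i\subseteq A_i^c$, and $\Delta$ is the set of all of them. In this section and in Appendix~\ref{app:inner}, $J$ ranges over the nonempty subsets of $[n]$. As in \cite{LVKS}, let
\[
T=\{J:J\not\subseteq A_e\},\qquad
P_Q=\bigcup_{J\in Q}J\setminus A_e\quad(Q\subseteq T).
\]
To each $\Dv\in\Delta$ we assign nonnegative message rates $R_j(\Dv)$, composite index rates $S_J(\Dv)$, and a key rate $\zeta(\Dv)$.

We use the two-step scheme of \cite{ABKSW,LSAK}, with linear maps in both steps. Suppose for now that all rates are rational, with common denominator $\ell$, and let $q$ be a power of $2$. Message $j$ consists of parts $\Xv_j(\Dv)\in\Fq^{\ell R_j(\Dv)}$, $\Dv\in\Delta$. The key consists of parts $\Xv_M(\Dv)\in\Fq^{\ell\zeta(\Dv)}$, where $M$ is an extra index.

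\textbf{Codebook generation:} \textbf{(1)} For each $\Dv$, $J$, and $j\in[n]\cup\{M\}$, let $G_{J,j}(\Dv)$ be a matrix with $\ell S_J(\Dv)$ rows that acts on $\Xv_j(\Dv)$. It is random if $j\in J$, or if $j=M$ and $J\in T$. Otherwise it is zero. \textbf{(2)} Let $F_J(\Dv)$ be a random $\ell\times\ell S_J(\Dv)$ matrix. All random entries are independent and uniform in $\Fq$. Once chosen, the matrices are public.

\textbf{Encoding:} The server computes
\begin{align*}
\Wv_J(\Dv)&=\sum_{j\in[n]\cup\{M\}}G_{J,j}(\Dv)\,\Xv_j(\Dv),\\
\Yv&=\sum_{\Dv\in\Delta}\sum_JF_J(\Dv)\,\Wv_J(\Dv)\in\Fq^{\ell}.
\end{align*}

\textbf{Decoding:} \textbf{(1)} Receiver $i$ computes the indices $\Wv_J(\Dv)$ with $J\subseteq A_i$, subtracts their contribution from $\Yv$, and solves for the other indices. \textbf{(2)} For each $\Dv$, it subtracts the terms it knows from the indices $\Wv_J(\Dv)$ with $J\subseteq D_i\cup A_i$, and solves for $\Xv_{D_i}(\Dv)$.

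\begin{theorem}[Secure Inner Bound]\label{thm:inner}
Suppose that nonnegative real numbers $R_j(\Dv)$, $S_J(\Dv)$, and $\zeta(\Dv)$ satisfy
\begin{equation}
\sum_{\Dv\in\Delta}\sum_{J\not\subseteq A_i}S_J(\Dv)\le1\label{eq:link}
\end{equation}
for all $i\in[n]$,
\begin{equation}
\sum_{j\in K}R_j(\Dv)\le
\sum_{\substack{J\subseteq D_i\cup A_i\\J\cap K\ne\emptyset}}S_J(\Dv)\label{eq:dec}
\end{equation}
for all $\Dv\in\Delta$, $i\in[n]$, $K\subseteq D_i$, and
\begin{equation}
\sum_{J\in Q}S_J(\Dv)\le\sum_{j\in P_Q\setminus\{i\}}R_j(\Dv)+\zeta(\Dv)\label{eq:sec}
\end{equation}
for all $\Dv\in\Delta$, $i\in A_e^c$, $Q\subseteq T$. Then the tuple $R_i=\sum_\Dv R_i(\Dv)$ is securely achievable with key rate $\zeta=\sum_\Dv\zeta(\Dv)$, by linear codes with $\epsilon=\delta=0$. If $\zeta=0$, the codes use no key. If \eqref{eq:link} is strict for all $i$, they can be chosen with $t_i/r\ge R_i$ for all $i$.
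\end{theorem}

Appendix~\ref{app:inner} contains the proof. To compare with \cite{LVKS}, note that the security constraint there sums over all $J\in T$ with $J\subseteq P_Q\cup A_e$. These sets include every member of $Q$, so that constraint implies \eqref{eq:sec}. The inequalities there are strict, with the convention that $S_J<0$ means $S_J=0$, and our non-strict inequalities cover both cases. Thus $\zeta=0$ gives \cite[Prop.~2]{LVKS} under either rate convention. Setting all rates to zero outside one configuration gives \cite[Thm.~2]{LVKS}.

\subsection{The Role of the Secret Key}

In \cite[Thm.~3]{LVKS}, a term $\zeta_M$ is added to the security constraints of every configuration. Taking $\zeta(\Dv)=\zeta_M$ gives that theorem with a key of rate $\zeta_M$ \emph{for each configuration in use}. (Its strict inequalities allow $\zeta_M$ to be lowered slightly first, so this rate need never be exceeded.) The total is at most $|\Delta|\zeta_M$, and the factor is irrelevant in the regime $\zeta_M\to0$ studied there. With a single key of rate $\zeta_M$ for all configurations, the statement is false.

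\begin{example}\label{ex:key}
The problem $(1|-),(2|-),(e|-)$ has four configurations. In each of them take
\begin{gather*}
(R_1(\Dv),R_2(\Dv))=(0.1,\,0),\\
(S_{\{1\}}(\Dv),S_{\{2\}}(\Dv),S_{\{1,2\}}(\Dv))=(0.11,\,0.01,\,0).
\end{gather*}
With $\zeta_M=0.2$, the constraints of \cite[Thm.~3]{LVKS} hold strictly for all nonempty $K$ and $Q$, and $R_1=0.4$. However, every code satisfies
\[
t_1\le I(\Xv_1;\Yv)+m+H(\Xv_1|\Yv,\Mv).
\]
By Fano's inequality, a key of rate $0.2$ therefore allows only $R_1\le0.2$, under either rate convention.\done
\end{example}

A vanishing key was introduced in \cite{LVKS} because the strict decoding and security constraints often contradict each other. Since Theorem~\ref{thm:inner} permits equality, this key is not needed.

\begin{corollary}\label{cor:nokey}
Suppose that $\Rv$ is a limit of rate tuples given by solutions of \eqref{eq:link}--\eqref{eq:sec} with $\zeta\to0$. Then $\Rv$ is securely achievable without a key, by linear codes with $\epsilon=\delta=0$.
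\end{corollary}

Indeed, \eqref{eq:link} with $i\in J$ gives $S_J(\Dv)\le1$, and then \eqref{eq:dec} bounds each $R_j(\Dv)$. A subsequence of the solutions thus converges to a solution with $\zeta=0$, to which Theorem~\ref{thm:inner} applies.

\begin{example}
Return to the problem of Example~\ref{ex:rate}, with the single configuration $(\{1\},\{1,2\},\{1,3\})$. The strict constraints have no solution \cite[Example~3]{LVKS}. Take $S_{\{1\}}=R_1$ and $S_{\{2,3\}}=R_2=R_3$, with all other $S_J$ and $\zeta$ equal to zero. Then \eqref{eq:link}--\eqref{eq:sec} hold whenever $R_1+R_2\le1$. This is the entire outer bound found in \cite[Example~2]{LVKS}.\done
\end{example}

Two observations complete the picture.
\begin{enumerate}
\item Our scheme keeps the key out of the indices with $J\subseteq A_e$. The eavesdropper knows their other inputs, so they could otherwise reveal the key.
\item We have not repeated the computation of \cite{LVKS} for securely feasible problems with $n\le4$. Given that computation, Corollary~\ref{cor:nokey} shows that those capacity regions are attained by keyless linear codes with zero error and zero leakage.
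\end{enumerate}

\section{Equivalence of Two Outer Bounds}\label{sec:equiv}

We now drop the eavesdropper and recall the two regions of \cite[Sec.~V]{LVKS}. The region $\Rg$ consists of the nonnegative tuples with $R_i\le g(\{i\})$, $i\in[n]$, for some polymatroid $g$ on $[n]$ such that
\begin{equation}
g([n])=1,\qquad\partial_ig(B_i)=g(\{i\}),\quad i\in[n].\label{eq:g}
\end{equation}
Let $N=\{0\}\cup[n]$, where $0$ stands for the codeword. The region $\Rh$ consists of the nonnegative tuples with $R_i\le h(\{i\})/h(\{0\})$, $i\in[n]$, for some polymatroid $h$ on $N$ such that $h(N)=1$, $h(\{0\})>0$, and
\begin{align}
&h([n])=\textstyle\sum_{i\in[n]}h(\{i\}),\label{eq:h1}\\
&\partial_ih(N\setminus\{i\})=\partial_ih(A_i\cup\{0\})=0,\quad i\in[n].\label{eq:h2}
\end{align}

\begin{theorem}\label{thm:equiv}
For every index coding problem, $\Rg=\Rh$.
\end{theorem}

In \cite{LVKS} this is proved by a substitution in each direction, with the axioms checked case by case. Up to scaling, both substitutions amount to taking the dual polymatroid, a known operation \cite{Ma,JMW}. Appendix~\ref{app:equiv} accordingly derives both inclusions from one identity.

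\appendices

\section{Proof of Theorem \ref{thm:outer}}\label{app:outer}

For a keyless code, let $g(J)=H(\Yv|\Xv_{J^c})/r\in[0,1]$, so that $g(\emptyset)=0$. For $i\notin J$ and $C=(J\cup\{i\})^c$, independence of the messages gives
\[
r\,\partial_ig(J)=I(\Xv_i;\Yv|\Xv_C)=t_i-H(\Xv_i|\Yv,\Xv_C).
\]
The middle expression is nonnegative, and the last one cannot increase as $J$ grows. Hence $g$ is a polymatroid. If $i\in A_e^c$ and $J=A_e^c\setminus\{i\}$, then $C=A_e$, so $\partial_ig(J)\le\delta$. If $J\subseteq B_i$, then $C\supseteq A_i$, so for $\epsilon\le1/2$ Fano's inequality gives
\begin{equation}
(1-\epsilon)\,t_i/r-H_2(\epsilon)\le\partial_ig(J)\le t_i/r,\label{eq:fano}
\end{equation}
where $H_2$ is the binary entropy function.

Now take a sequence of codes achieving $\Rv$. The values of $g$ are bounded, and by \eqref{eq:fano} so are the ratios $t_i/r$. Pass to a subsequence along which $g$ converges and $t_i/r\to R_i'$ for all $i$. The limit of $g$ is a polymatroid satisfying \eqref{eq:o2}. By \eqref{eq:fano} with $J=B_i$ and $J=\emptyset$, it satisfies \eqref{eq:o1} for $\Rv'$. Finally, $\Rv'=\Rv$ under our convention, and $\Rv'\ge\Rv$ under the one-sided one.\done

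\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}

\begin{lemma}\label{lem:rank}
Let $G$ be a matrix over $\Fq$ with block columns of widths $a_u$, $u\in U$, and block rows of heights $b_v$, $v\in V$. Each block is either zero or random, and all random entries are independent and uniform. For $L\subseteq U$, let $\Gamma(L)$ be the set of block rows that have a random block in some column of $L$. If
\[
\sum_{u\in L}a_u\le\sum_{v\in\Gamma(L)}b_v\quad\text{for all nonempty }L\subseteq U,
\]
then $G$ fails to be injective with probability at most $2^{|U|}/(q-1)$.
\end{lemma}

\begin{IEEEproof}
Fix a nonempty $L$, and call the two sums $a$ and $b$. There are at most $q^a$ vectors $x$ whose nonzero blocks are exactly those in $L$. For each of them, the $b$ coordinates of $Gx$ in the block rows $\Gamma(L)$ are nonzero linear forms in disjoint sets of random entries. Hence $\mathsf P\{Gx=0\}=q^{-b}\le q^{-a}$. Summing over $x$ and $L$, the expected number of nonzero kernel vectors is at most $2^{|U|}$. A nontrivial kernel contains at least $q-1$ of them, and Markov's inequality finishes the proof.
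\end{IEEEproof}

Suppose first that the rates are rational, and use the scheme of Section~\ref{sec:inner}. We ask for three properties.
\begin{enumerate}
\item[(a)] For each $i\in[n]$, the matrix formed by placing the $F_J(\Dv)$, $J\not\subseteq A_i$, $\Dv\in\Delta$, side by side is injective.

Regard it as a single random block. The hypothesis of Lemma~\ref{lem:rank} is then \eqref{eq:link}.

\item[(b)] For each $\Dv$ and $i\in[n]$, the matrix $[G_{J,j}(\Dv)]$ with rows $J\subseteq D_i\cup A_i$ and columns $j\in D_i$ is injective.

Here $\Gamma(K)$ consists of the rows $J$ that meet $K$, so the hypothesis is \eqref{eq:dec}.

\item[(c)] For each $\Dv$ and $i\in A_e^c$, the matrix $[G_{J,j}(\Dv)]$ with rows $J\in T$ and columns $j\in(A_e^c\setminus\{i\})\cup\{M\}$ is surjective.

This says that its transpose is injective. For the transpose and nonempty $Q\subseteq T$, we have $\Gamma(Q)=(P_Q\setminus\{i\})\cup\{M\}$, so the hypothesis is \eqref{eq:sec}.
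\end{enumerate}
The number of these matrices and their numbers of blocks do not depend on $q$. By Lemma~\ref{lem:rank} and the union bound, for large $q$ some codebook has all the properties. Fix one. Its rates are exactly $t_i/r=R_i$ and $m/r=\zeta$.

\textbf{Decoding:} By (a) and (b), the linear systems in the two decoding steps have unique solutions. Since $i\in D_i$ for every $\Dv$, receiver $i$ recovers all of $\Xv_i$. Thus $\epsilon=0$.

\textbf{Security:} Fix $i\in A_e^c$ and let $\Wv_T=(\Wv_J(\Dv):J\in T,\Dv\in\Delta)$. Condition on any value of $(\Xv_i,\Xv_{A_e})$. The other messages and the key are still jointly uniform. By (c), and because different configurations use disjoint parts, $\Wv_T$ is a surjective affine function of them and is therefore uniform. Hence $\Wv_T$ is independent of $(\Xv_i,\Xv_{A_e})$. The indices with $J\notin T$ are functions of $\Xv_{A_e}$, so
\[
I(\Xv_i;\Yv|\Xv_{A_e})\le I(\Xv_i;\Wv_T|\Xv_{A_e})=0.
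\]

\textbf{Real rates:} Conditions \eqref{eq:link}--\eqref{eq:sec} and nonnegativity are finitely many linear inequalities with integer coefficients. Those that are tight at a given solution define a rational affine subspace. Rational points are dense in this subspace, and the ones near the solution also satisfy the remaining inequalities. So every solution is a limit of rational solutions with the same zero coordinates. Their codes form the required sequence, and they use no key if $\zeta=0$.

If \eqref{eq:link} is strict, first multiply all variables by $\lambda>1$ close to $1$. This preserves \eqref{eq:link}--\eqref{eq:sec}, and sufficiently close rational solutions then give $t_i/r\ge R_i$ for all $i$. Now let $\lambda\to1$.\done

\section{Proof of Theorem \ref{thm:equiv}}\label{app:equiv}

The dual of a polymatroid $f$ on $N$ is
\[
f^*(J)=\sum_{j\in J}f(\{j\})+f(N\setminus J)-f(N).
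\]
If $J$ and $J'$ are complementary subsets of $N\setminus\{i\}$, subtraction gives
\begin{equation}
\partial_if^*(J)=f(\{i\})-\partial_if(J').\label{eq:dual}
\end{equation}
The right side is nonnegative and nonincreasing in $J$, and $f^*(\emptyset)=0$. So $f^*$ is a polymatroid. We apply \eqref{eq:dual} to the complementary pairs $\{\emptyset,N\setminus\{i\}\}$ and $\{B_i,A_i\cup\{0\}\}$.

\begin{itemize}
\item Let $h$ witness $\Rv\in\Rh$. By \eqref{eq:h2} and \eqref{eq:dual},
\[
h^*(\{i\})=\partial_ih^*(B_i)=h(\{i\}),\quad i\in[n].
\]
Put $c=h^*([n])$. By \eqref{eq:h1},
\[
c=h([n])+h(\{0\})-h(N)\le h(\{0\}).
\]
If $c>0$, the restriction $g$ of $h^*/c$ to subsets of $[n]$ satisfies \eqref{eq:g}, and $g(\{i\})=h(\{i\})/c\ge R_i$. If $c=0$, then $h(\{i\})=0$ for all $i\in[n]$, so $\Rv=0$ and $g(J)=|J|/n$ is a witness. Thus $\Rv\in\Rg$.

\item Let $g$ witness $\Rv\in\Rg$. Extend it to $N$ by setting $g(J)=1$ whenever $0\in J$. The new increments are $\partial_0g(J)=1-g(J)$ for $0\notin J$, and $\partial_ig(J)=0$ for $0\in J$. So the extension is a polymatroid with $\partial_ig(N\setminus\{i\})=0$ for all $i\in N$. By \eqref{eq:dual}, $g^*(\{i\})=g(\{i\})$ for all $i\in N$. By \eqref{eq:dual} and \eqref{eq:g}, $g^*$ satisfies \eqref{eq:h2}. It satisfies \eqref{eq:h1} by its definition, because $g(\{0\})=g(N)$. As $g^*(N)\ge g^*(\{0\})=1$, we may put $h=g^*/g^*(N)$. Then $h(\{i\})/h(\{0\})=g(\{i\})\ge R_i$, so $\Rv\in\Rh$.\done
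\end{itemize}

\end{document}
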